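# On the exactness of the regular coderivative formula in parametric equilibria with non-unique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the solution map of a parameterized generalized equation whose constraint set is given by $C^2$ inequalities satisfying the metric subregularity constraint qualification. Henrion, Outrata and Surowiec found a one-multiplier formula for its regular coderivative, together with sufficient conditions for its validity. Suppose that the linearized equilibrium problems have at most one solution, as they do under the strong second-order sufficient condition. We prove that the formula then holds if and only if the multiplier is maximal along the linearized solutions and a rank condition is fulfilled. The main new point is the necessity of the rank condition, which is proved topologically. If the multiplier condition holds but the rank is deficient, we give an exact formula in which the deficiency controls the number of pieces. Without the uniqueness assumption, deciding the validity of the one-multiplier formula is co-NP-hard.

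**Keywords** Parameterized generalized equation · Regular coderivative · Metric subregularity · Strong stationarity · Mathematical program with equilibrium constraints

**Mathematics Subject Classification** 49J53 · 90C31 · 90C33 · 90C46

## 1 Introduction

Consider the generalized equation (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\},\tag{1}$$

where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is $C^1$, the functions $q_i$ are $C^2$, and $\widehat N_\Gamma$ is the regular normal cone. Let $S(x)$ be the set of its solutions $y$, and fix $(\bar x,\bar y)\in\operatorname{Gr}S$. The regular coderivative $\widehat D^*S(\bar x,\bar y)$ encodes the sharpest first-order optimality conditions for mathematical programs with equilibrium constraints (MPECs) governed by (1).

Let $\bar\lambda$ be a Lagrange multiplier at $(\bar x,\bar y)$, let $K$ be the critical cone, and put

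$$A=\nabla_yF(\bar x,\bar y)+\sum_i\bar\lambda_i\nabla^2q_i(\bar y),\qquad B=\nabla_xF(\bar x,\bar y),$$

$$D(y^*)=\{B^Tb\mid 0\in y^*+A^Tb+K^\circ,\ -b\in K\}.$$

We ask when

$$\widehat D^*S(\bar x,\bar y)(y^*)=D(y^*)\quad\text{for all }y^*\in\mathbb R^m.\tag{2}$$

Henrion, Outrata and Surowiec [14, Theorem 3.1] proved the inclusion "$\supseteq$" in (2). They assumed the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ, CRCQ), the strong second-order sufficient condition (SSOSC), and either convexity of the $q_i$ or a gradient structure of $F$. They obtained equality if, in addition,

$$AK\subseteq\operatorname{Im}B.\tag{3}$$

Both groups of assumptions have since been relaxed. Gfrerer and Outrata [11] computed the tangent cone to $\operatorname{Gr}\widehat N_\Gamma$ without CRCQ. They also computed the regular normal cone when the directional multipliers do not depend on the direction, or when all active constraints are strongly active. Chieu and Hien [4] and Gfrerer and Ye [12] showed that the tangent cone formula needs only the metric subregularity constraint qualification (MSCQ).

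Concerning (3), the subspace criterion of [11, Theorem 4] (see also [9] and [13, Lemma 2]) leads to the rank condition

$$\operatorname{Im}B+A(K\cap-K)+K^\perp=\mathbb R^m.\tag{R}$$

For complementarity problems this is the MPEC linear independence constraint qualification (MPEC-LICQ). Further criteria for strong (S-) stationarity, which do not require linear independence, appear in [2, 7, 16]. All of these conditions are sufficient ones.

This paper gives a necessary and sufficient condition. We assume MSCQ and a uniqueness property (U) of the linearized problems, which follows from SSOSC. Theorem 3.1 then shows the following.

- The inclusion "$\supseteq$" in (2) holds if and only if $\bar\lambda$ is a directional multiplier along the linearized solutions. We call this condition (M).
- Formula (2) holds if and only if both (M) and (R) hold.
- If (M) holds and the subspace in (R) has codimension $c$, then $\widehat D^*S(\bar x,\bar y)$ is given exactly in terms of $K\cap -K$ and the faces of $K$ of codimension at most $c$.

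The sufficiency of (R) rests on the known subspace argument. Its necessity is the principal contribution and, to our knowledge, is new even for linear complementarity problems with a positive definite matrix. It implies that under (U) no relaxation of (R) can guarantee (2).

Section 2 collects the tools. Section 3 contains the main theorem, a test for exactness of the upper estimate in [14, Theorem 3.2], and an application to MPECs. Section 4 shows what remains true without (U).

We write $X^\circ$ for the negative polar of a cone $X$, $\operatorname{lin}X=X\cap-X$ for the lineality space of a convex cone, and $\operatorname{ri}$ for the relative interior. Faces are always nonempty.

## 2 Definitions and preliminaries

The contingent cone to a set $\Omega$ at $z$ is denoted by $T_\Omega(z)$, and $\widehat N_\Omega(z)=T_\Omega(z)^\circ$. We abbreviate $T=T_{\operatorname{Gr}S}(\bar x,\bar y)$, so that

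$$\widehat D^*S(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in T^\circ\}.$$

The limiting coderivative $D^*$ is defined in the same way from the limiting normal cone [18].

**Definition 2.1** MSCQ holds at $\bar y$ if there is $\kappa>0$ such that $\operatorname{dist}(y,\Gamma)\le\kappa\max\{0,q_1(y),\dots,q_s(y)\}$ for all $y$ near $\bar y$.

Each of MFCQ and CRCQ implies MSCQ. Put $\bar y^*=-F(\bar x,\bar y)$ and $F_y=\nabla_yF(\bar x,\bar y)$, and define

$$K=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp,\qquad \Lambda=\{\lambda\ge0\mid \nabla q(\bar y)^T\lambda=\bar y^*,\ \langle\lambda,q(\bar y)\rangle=0\},$$

$$H_\lambda=\sum_i\lambda_i\nabla^2q_i(\bar y),\qquad \Lambda(v)=\operatorname*{argmax}_{\lambda\in\Lambda}\,\langle v,H_\lambda v\rangle .$$

Throughout, $\bar\lambda\in\Lambda$ is fixed and $A=F_y+H_{\bar\lambda}$. We use the following result from [12, Theorem 4], in the form stated in [13, Theorem 3]; see also [4].

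**Theorem 2.1** *Under MSCQ at $\bar y$, the cone $K$ is convex polyhedral, $\Lambda(v)\ne\emptyset$ for all $v\in K$, and $T_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,\bar y^*)$ is the graph of*

$$\mathcal N(v)=\{H_\lambda v\mid\lambda\in\Lambda(v)\}+N_K(v).$$

*This remains true if $\lambda$ is restricted to a suitable bounded set independent of $v$.*

Put $\mathcal M(v)=F_yv+\mathcal N(v)$. Let $v_j^*\in H_{\lambda_j}v_j+N_K(v_j)$ with $\lambda_j\in\Lambda(v_j)$, $j=1,2$. Then

$$\langle v_1^*-v_2^*,v_1-v_2\rangle\ge\tfrac12\langle v_1-v_2,(H_{\lambda_1}+H_{\lambda_2})(v_1-v_2)\rangle.\tag{4}$$

Indeed, $N_K$ is monotone. With $H=H_{\lambda_1}-H_{\lambda_2}$, the remaining terms of the difference of the two sides equal $\frac12\langle v_1,Hv_1\rangle-\frac12\langle v_2,Hv_2\rangle$, which is nonnegative. Since the multipliers can be taken bounded, the left-hand side of (4) is at least $-\theta\|v_1-v_2\|^2$ for a constant $\theta>0$.

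We also note that

$$\bar\lambda\in\Lambda(v)\ \text{ for all }v\in K\quad\Longrightarrow\quad\mathcal M=A+N_K.\tag{5}$$

To see this, let $v\in K$ and $\lambda\in\Lambda(v)$. The quadratic form of $H_\lambda-H_{\bar\lambda}$ is nonpositive on $K$ and vanishes at $v$. Hence $(H_\lambda-H_{\bar\lambda})v\in N_K(v)$. The premise of (5) holds for every $\bar\lambda$ under CRCQ ([10, Proposition 5.3], [5, Theorem 3.1]).

The next lemma replaces the directional differentiability theorem used in [14]. Its proof combines Robinson's normal map [17] with a standard fixed point argument.

**Lemma 2.1** *Let MSCQ hold at $\bar y$.*

(a) *$T\subseteq\{(d,v)\mid 0\in Bd+\mathcal M(v)\}$.*

(b) *If $r\mapsto(d(r),v(r))$ is continuous and $r\in Bd(r)+\mathcal M(v(r))$ for all $r\in\mathbb R^m$, then $(d(0),v(0))\in T$.*

(c) *If $\mathcal M^{-1}$ is at most single-valued, then it is defined and continuous on $\mathbb R^m$, and equality holds in* (a).

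*Proof* Assertion (a) follows from Theorem 2.1 by passing to the limit in difference quotients.

For (b) and (c) we first examine the projection onto $\Gamma$. Let $y,y'\in\Gamma$ be close to $\bar y$, and let $\beta$ bound the Hessians of the $q_i$ near $\bar y$. For $t\in[0,1]$ we have $q_i(y+t(y'-y))\le\beta t\|y'-y\|^2$. By MSCQ, the point $y+t(y'-y)$ lies within $\kappa\beta t\|y'-y\|^2$ of $\Gamma$. Letting $t\downarrow0$ gives

$$\langle y^*,y'-y\rangle\le\kappa\beta\|y^*\|\,\|y'-y\|^2\quad\text{for all }y^*\in\widehat N_\Gamma(y).$$

Suppose that $u-y\in\widehat N_\Gamma(y)$ and $u'-y'\in\widehat N_\Gamma(y')$ are small. Adding two such inequalities yields $\|y-y'\|\le2\|u-u'\|$. Hence the projection $\Pi$ onto $\Gamma$ is single-valued and Lipschitz near $\bar y$. Moreover, $\Pi(\bar u)=\bar y$ for $\bar u=\bar y+\gamma\bar y^*$ with $\gamma>0$ small. Fix such a $\gamma<1/\theta$.

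Every cluster point $v$ of $(\Pi(\bar u+tw)-\bar y)/t$ as $t\downarrow0$ satisfies $w\in v+\gamma\mathcal N(v)$. This inclusion has at most one solution because $\gamma\theta<1$. Thus the directional derivative $\pi(w)=\Pi'(\bar u;w)$ exists, and

$$v=\pi(w)\iff w\in v+\gamma\mathcal N(v).$$

Since $\Pi$ is Lipschitz, so is $\pi$, and the difference quotients converge uniformly on bounded sets.

(b) Put

$$\Phi(x,u)=F(x,\Pi(u))+\gamma^{-1}(u-\Pi(u)),\qquad w(r)=v(r)+\gamma\big(r-Bd(r)-F_yv(r)\big).$$

Then $\Phi(\bar x,\bar u)=0$ and $\pi(w(r))=v(r)$. Consequently,

$$\Phi_t(r):=t^{-1}\Phi(\bar x+td(r),\bar u+tw(r))\to r\quad\text{as }t\downarrow0,$$

uniformly on the closed unit ball. For small $t$, Brouwer's theorem applied to $r\mapsto r-\Phi_t(r)$ gives a zero $r_t$ of $\Phi_t$, and $r_t\to0$. Therefore $\Pi(\bar u+tw(r_t))\in S(\bar x+td(r_t))$. The corresponding difference quotients converge to $(d(0),v(0))$.

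(c) The map $\Psi(w)=F_y\pi(w)+\gamma^{-1}(w-\pi(w))$ is continuous and positively homogeneous, and $\Psi(w)\in\mathcal M(\pi(w))$. If $\Psi(w)=\Psi(w')$, then $\pi(w)=\pi(w')$ by assumption, and hence $w=w'$. By invariance of domain, $\Psi$ is open, and by homogeneity it is onto. Thus $\mathcal M^{-1}=\pi\circ\Psi^{-1}$ is continuous on $\mathbb R^m$. Now apply (b) with $d(r)=d$ and $v(r)=\mathcal M^{-1}(r-Bd)$. □

We turn to polyhedral geometry. For the moment, let $K\subseteq\mathbb R^m$ be any convex polyhedral cone, $A$ any $m\times m$ matrix and $R\subseteq\mathbb R^m$ any subspace. Define

$$C=K\times K^\circ,\qquad C_0=\operatorname{lin}K\times K^\perp,\qquad \mathcal G=\operatorname{Gr}N_K=\{(v,z)\in C\mid\langle v,z\rangle=0\},$$

$$\rho(v,z)=Av+z,\qquad L=\rho^{-1}(R),\qquad W=\rho(C_0),\qquad c=m-\dim(R+W).$$

Then $c$ is also the codimension of $L+C_0=\rho^{-1}(R+W)$ in $\mathbb R^{2m}$.

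The map $E\mapsto E^\triangle=K^\circ\cap E^\perp$ is an inclusion-reversing bijection between the faces of $K$ and those of $K^\circ$, and $\operatorname{span}E^\triangle=E^\perp$. For faces $E\subseteq E'$ of $K$ we call

$$C(E,E')=E\times E'^\triangle$$

a *cell*. The cells are the faces of $C$ contained in $\mathcal G$, and their relative interiors partition $\mathcal G$. The smallest cell is $C_0=C(\operatorname{lin}K,K)$, which is the lineality space of every cell. We write $E\vee X$ for the smallest face of $K$ containing the faces $E$ and $X$. Finally, we put

$$\mathcal F_c=\{\operatorname{lin}K\}\cup\{E\mid E\text{ is a face of }K,\ \dim K-\dim E\le c\}.$$

**Definition 2.2** The matrix $A$ is *regular on $K$* if $\rho$ is injective on $\mathcal G$, that is, if $r\in Av+N_K(v)$ has at most one solution $v$ for each $r$.

Positive definiteness on $K-K$ implies regularity. The map $w\mapsto(\Pi_K(w),w-\Pi_K(w))$, with $\Pi_K$ the projection onto $K$, is a positively homogeneous homeomorphism from $\mathbb R^m$ onto $\mathcal G$. As in Lemma 2.1(c), regularity therefore implies that $\rho$ maps $\mathcal G$ homeomorphically onto $\mathbb R^m$.

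The property behind (2) is

$$\operatorname{conv}(L\cap\mathcal G)=L\cap C.\tag{6}$$

To make the connection, return to (1) and take $R=\operatorname{Im}B$. Then (R) says that $c=0$. The linear map $\Theta(d,v)=(v,-Bd-Av)$ has image $L$. Put

$$\Sigma=\Theta^{-1}(\mathcal G)=\{(d,v)\mid 0\in Bd+Av+N_K(v)\},\qquad P=\Theta^{-1}(C).$$

For convex polyhedral cones $X,Y$, the Farkas lemma shows that $(x^*,-y^*)$ belongs to $[\Theta^{-1}(X\times Y)]^\circ$ if and only if

$$x^*=B^Tb,\qquad 0\in y^*+A^Tb+X^\circ,\qquad -b\in Y^\circ\quad\text{for some }b.\tag{7}$$

In particular, $D(y^*)=\{x^*\mid(x^*,-y^*)\in P^\circ\}$.

**Lemma 2.2** *Let MSCQ hold at $\bar y$.*

(a) *The inclusion "$\supseteq$" in (2) holds for all $y^*$ if and only if $T\subseteq P$. In this case $T\subseteq\Sigma$, and $\bar\lambda\in\Lambda(v)$ for all $(d,v)\in T$.*

(b) *Formula (2) implies (6). If $T=\Sigma$, the two are equivalent.*

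*Proof* (a) The equivalence is polarity. Let $(d,v)\in T\subseteq P$. By Lemma 2.1(a), there are $\lambda\in\Lambda(v)$ and $z\in N_K(v)$ such that

$$\bar z:=-Bd-Av=(H_\lambda-H_{\bar\lambda})v+z.$$

Since $\bar z\in K^\circ$, we get $0\ge\langle v,\bar z\rangle=\langle v,(H_\lambda-H_{\bar\lambda})v\rangle\ge0$. Thus $\bar\lambda\in\Lambda(v)$ and $(d,v)\in\Sigma$.

(b) Formula (2) means $\operatorname{cl}\operatorname{conv}T=P$. The cone $\operatorname{conv}\Sigma\subseteq P$ is polyhedral and hence closed. Property (6) means $\operatorname{conv}\Sigma=P$. Both claims now follow from (a). □

## 3 When the linearized problems have unique solutions

The core of the paper is part (iii) of the following statement. Its proof uses the *order complex* $|\mathcal I|$ of a finite partially ordered set $\mathcal I$, whose simplices are the chains of $\mathcal I$. We need two standard facts (cf. [3]).

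- Order-preserving maps induce simplicial maps of order complexes.
- For a complete fan of pointed polyhedral cones in $\mathbb R^\nu$, $\nu\ge1$, the order complex of the nonzero cones is homeomorphic to the sphere $\mathbb S^{\nu-1}$. It is the barycentric subdivision of the trace of the fan on that sphere.

**Proposition 3.1** *Let $K$ be a convex polyhedral cone, $A$ a matrix and $R$ a subspace, as in Sect. 2.*

(i) $\operatorname{conv}(L\cap\mathcal G)=\sum_{E\in\mathcal F_c}\big(L\cap C(E,E)\big)$.

(ii) *If $c=0$, then (6) holds.*

(iii) *If $A$ is regular on $K$ and (6) holds, then $c=0$.*

*Proof* The cone $C$ and all cells are invariant under translation by $C_0$. Replacing $L$ by $L+C_0$ therefore adds $C_0$ to each side of (6) and of the identity in (i). Intersecting with $L$ recovers the original sides. We may thus replace $R$ by $R+W$ and assume that $C_0\subseteq L$.

(i) The intersection of $L$ with a cell is generated by $C_0$ and by points $p$ whose smallest face in that intersection has dimension $\dim C_0+1$. If $p\in\operatorname{ri}C(E,E')$, this face is $L\cap C(E,E')$, and its dimension is at least $\dim C(E,E')-c$. Hence

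$$(\dim E-\dim\operatorname{lin}K)+(\dim K-\dim E')\le c+1.$$

So $E=\operatorname{lin}K$ or $\dim K-\dim E'\le c$. Since $p$ belongs to both $C(E,E)$ and $C(E',E')$, the inclusion "$\subseteq$" follows. The opposite one is clear.

(ii) Now $L=\mathbb R^{2m}$, and $(v,z)=(v,0)+(0,z)$ is the required decomposition.

(iii) We use induction on $k=\dim K-\dim\operatorname{lin}K$. By regularity, $\dim W=\dim C_0=m-k$, which settles the case $k=0$. Let $k\ge1$ and put

$$\mathcal I=\{(E,E')\mid E\subseteq E'\text{ are faces of }K,\ L\cap C(E,E')\ne C_0\},$$

ordered by inclusion of cells.

This set is nonempty. Indeed, take $p\in\mathcal G\setminus C_0$, and take $p'\in\mathcal G$ with $\rho(p')=-\rho(p)$. Then $p+p'\in L\cap C$, and $p+p'\notin C_0$ because $C_0$ is a face of $C$. By (6), $L\cap\mathcal G\ne C_0$. In particular, $\nu:=\dim R-\dim W\ge1$.

*Step 1: If a face $\Delta$ of $C$ contains the cell of a member of $\mathcal I$, then $L\cap\operatorname{ri}\Delta\neq\emptyset$.*

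Choose $p=(v,z)\in L\cap\mathcal G\cap\Delta$ with $p\notin C_0$, and let $p\in\operatorname{ri}C(E,E')$. Consider the cone

$$K'=E'-E=E'+\mathbb Rv,\qquad K'^\circ=E^\triangle+\mathbb Rz,$$

and let $C',C_0',\mathcal G'$ be the associated objects. We have $C_0'=\operatorname{span}C(E,E')$ and $\dim K'-\dim\operatorname{lin}K'=\dim E'-\dim E<k$. For $p'\in C'$ and all large $t$,

$$p'+tp\in E'\times E^\triangle\subseteq C'.$$

Since $K'\perp z$ and $K'^\circ\perp v$, we even have $p'+tp\in\mathcal G$ when $p'\in\mathcal G'$. Hence $\rho$ is injective on $\mathcal G'$, so $A$ is regular on $K'$.

Next let $p'\in L\cap C'$. By (6), $p'+tp$ is a sum of elements of $L\cap\mathcal G$. As $E'\times E^\triangle$ is a face of $C$, all summands lie in this face, and hence in $\mathcal G'$. Also $-tp\in L\cap\mathcal G'$. Thus (6) holds for $K'$, and the induction hypothesis gives

$$L+\operatorname{span}C(E,E')=\mathbb R^{2m}.$$

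Now take any $p''\in\operatorname{ri}\Delta$, and choose $h\in\operatorname{span}C(E,E')$ with $p''+h\in L$. For large $t$ we have $h+tp\in C(E,E')\subseteq\Delta$. Therefore $p''+h+tp\in L\cap\operatorname{ri}\Delta$.

*Step 2: If $(E,E')\in\mathcal I$ and $X$ is a face of $K$, then*

$$(E\vee X,E'\vee X)\in\mathcal I,\qquad (E\cap X,E'\cap X)\in\mathcal I.\tag{8}$$

For the first claim, we move along a maximal chain of faces from $E$ to $E\vee X$. It thus suffices to treat the case where $E$ is a facet of $X$. By Step 1, $L$ meets the relative interior of $\Delta=X\times E'^\triangle$. Decompose such a point by (6). All summands lie in the face $\Delta$, and one of them, say $(v,z)\in L\cap\mathcal G$, has $v\in X\setminus E$. The vector $z$ is orthogonal to $E'\supseteq E$ and to $v$. Since $\operatorname{span}X=\operatorname{span}E+\mathbb Rv$, the face $K\cap z^\perp$ contains both $E'$ and $X$. Hence $(v,z)\in C(X,E'\vee X)\setminus C_0$.

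For the second claim, we move along a maximal chain from $E'$ down to $E'\cap X$, so we may assume that $X$ is a facet of $E'$. The same argument with $\Delta=E\times X^\triangle$ gives $(v,z)\in L\cap\mathcal G$ with $v\in E$ and $z\in X^\triangle\setminus E'^\triangle$. The face $E'\cap z^\perp$ contains $X$ and differs from $E'$, so it equals $X$. Hence $v\in X$ and $(v,z)\in C(E\cap X,X)\setminus C_0$. This proves (8).

Applying the two operations in (8) one after the other, we obtain

$$(X,X)\in\mathcal I\quad\text{for every face }X\text{ of }K.\tag{9}$$

*Step 3: $|\mathcal I|$ is homeomorphic to $\mathbb S^{\nu-1}$.*

The linear map $\rho$ is a bijection from $\mathcal G$ onto $\mathbb R^m$. Hence the cones $\rho(L\cap C(E,E'))$ form a fan which covers $R$, and each of them has lineality space $W$. Modulo $W$, we get a complete fan of pointed cones in $R/W$. By Step 1, $L$ meets the relative interior of every cell from $\mathcal I$. Inclusion between such cells is therefore equivalent to inclusion between their intersections with $L$. So $\mathcal I$ is order-isomorphic to the set of nonzero cones of this fan, and the claim follows.

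*Step 4: Conclusion.*

The pair $(\operatorname{lin}K,K)$ is not in $\mathcal I$. Among the pairs of faces $E_1\subseteq E_2$ outside $\mathcal I$, choose one for which $l=\dim E_2-\dim E_1$ is minimal. By (9), $l\ge1$. By minimality,

$$\mathcal J:=\{(E,E')\mid E_1\subseteq E\subseteq E'\subseteq E_2,\ (E,E')\ne(E_1,E_2)\}\subseteq\mathcal I.$$

The map $E\mapsto E-E_1$ identifies the faces between $E_1$ and $E_2$ with the faces of the cone $E_2-E_1$. Apply the argument of Step 3 to this cone, the identity matrix and the subspace $\mathbb R^m$. It shows that $|\mathcal J|$ is homeomorphic to $\mathbb S^{l-1}$.

Put $\tau(E)=(E\vee E_1)\cap E_2$. By (8), the map $(E,E')\mapsto(\tau(E),\tau(E'))$ sends $\mathcal I$ into $\mathcal I$. Its values consist of faces between $E_1$ and $E_2$, and $(E_1,E_2)\notin\mathcal I$, so the values lie in $\mathcal J$. This map preserves the order and fixes $\mathcal J$. Hence $|\mathcal J|$ is a retract of $|\mathcal I|$.

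Suppose that $\mathcal J\ne\mathcal I$. Then $|\mathcal J|$ is a retract of a sphere with one point removed, and so is contractible. This is impossible for $\mathbb S^{l-1}$. Thus $\mathcal J=\mathcal I$, and $\nu=l$. By (9), the pairs $(\operatorname{lin}K,\operatorname{lin}K)$ and $(K,K)$ belong to $\mathcal J$, which forces $E_1=\operatorname{lin}K$ and $E_2=K$. Therefore $\nu=k$, and $\dim R=\nu+\dim W=m$. □

We now return to (1), with $R=\operatorname{Im}B$ and $W=A\operatorname{lin}K+K^\perp$. The uniqueness assumption is the following.

**(U)** $A$ is regular on $K$, and $r\in\mathcal M(v)$ has at most one solution $v$ for each $r\in\mathbb R^m$.

Recall that SSOSC requires each matrix $F_y+H_\lambda$, $\lambda\in\Lambda$, to be positive definite on $\{v\mid\nabla q_i(\bar y)v=0\text{ if }\lambda_i>0\}$. This subspace contains $K-K$. By (4) and the convexity of $\Lambda$, SSOSC implies (U) for every $\bar\lambda\in\Lambda$. For affine $q_i$, condition (U) amounts to Robinson's strong regularity (cf. [6]).

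The condition on the multiplier reads as follows.

**(M)** $\bar\lambda\in\Lambda(v)$ whenever $0\in Bd+Av+N_K(v)$ for some $d\in\mathbb R^n$.

**Theorem 3.1** *Let MSCQ hold at $\bar y$, let $\bar\lambda\in\Lambda$, and assume* (U).

(i) *$\widehat D^*S(\bar x,\bar y)(y^*)\supseteq D(y^*)$ for all $y^*$ if and only if* (M) *holds.*

(ii) *Formula (2) holds if and only if both* (M) *and* (R) *hold.*

(iii) *If* (M) *holds and $c$ is the codimension of the subspace in* (R)*, then for all $y^*$*

$$\widehat D^*S(\bar x,\bar y)(y^*)=\bigcap_{E\in\mathcal F_c}\{B^Tb\mid 0\in y^*+A^Tb+E^\circ,\ -b\in K-E\}.\tag{10}$$

*Proof* By Lemma 2.1(c), $T$ is the graph of $d\mapsto\mathcal M^{-1}(-Bd)$. By regularity, $\Sigma$ is the graph of $d\mapsto(A+N_K)^{-1}(-Bd)$. Both maps are single-valued and defined on all of $\mathbb R^n$. Hence $T=\Sigma$ as soon as one of these sets contains the other.

(i) Condition (M) gives $\Sigma\subseteq T$, so $T=\Sigma\subseteq P$, and Lemma 2.2(a) yields the inclusion. Conversely, the inclusion implies $T\subseteq\Sigma$ by the same lemma. Thus $T=\Sigma$, and the last assertion of Lemma 2.2(a) is (M).

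(ii) By (i), we may assume (M), so that $T=\Sigma$. By Lemma 2.2(b), formula (2) is equivalent to (6). By Proposition 3.1(ii) and (iii), property (6) is equivalent to (R).

(iii) Proposition 3.1(i) gives $\operatorname{conv}T=\sum_{E\in\mathcal F_c}\Theta^{-1}(E\times E^\triangle)$. Take polars, and use (7) with $(E^\triangle)^\circ=K-E$. □

**Corollary 3.1** *Let CRCQ hold at $\bar y$, let $\bar\lambda\in\Lambda$, and let $A$ be regular on $K$, which is the case under SSOSC. Then (10) holds, and (2) holds if and only if* (R) *does.*

*Proof* CRCQ implies MSCQ and the premise of (5). Hence (U) and (M) hold. □

*Remark 3.1* Under SSOSC we have $A(K-K)+K^\perp=\mathbb R^m$. Condition (3) therefore implies $\operatorname{Im}B+K^\perp=\mathbb R^m$, and hence (R). Thus Corollary 3.1 contains [14, Theorem 3.1].

*Remark 3.2* Formula (10) with the intersection taken over all faces is the classical piecewise description, cf. [15]. The number of all faces can be exponential in $s$. In contrast, $\mathcal F_c$ has at most $1+\sum_{j\le c}\binom sj$ members, because a face of codimension $j$ is obtained by turning $j$ inequalities into equalities.

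In the next example, (2) holds for exactly one of infinitely many multipliers.

*Example 3.1* Let $(\bar x,\bar y)=(0,0)\in\mathbb R^2\times\mathbb R^4$ and

$$F(x,y)=(y_1-x_1,\ 2y_2-x_2,\ 2y_3,\ -1),\qquad q(y)=\big(-y_1,\ y_4+\tfrac12(y_2^2-y_3^2),\ y_4\big).$$

MFCQ holds and CRCQ fails. We have $\Lambda=\{(0,t,1-t)\mid t\in[0,1]\}$ and $K=\mathbb R_+\times\mathbb R^2\times\{0\}$. For the multiplier with parameter $t$,

$$A=\operatorname{diag}(1,2+t,2-t,0).$$

So SSOSC and (R) hold, whereas (3) fails. The set $\Lambda(v)$ maximizes $t(v_2^2-v_3^2)$ and thus depends on $v$, and the first constraint is only weakly active.

The linearized solutions are $v=(\max\{d_1,0\},\,d_2/(2+t),\,0,\,0)$. Hence (M) holds only for $t=1$. With this multiplier, Theorem 3.1 gives

$$\widehat D^*S(0,0)(y^*)=\{x^*\mid 0\le x_1^*\le y_1^*,\ x_2^*=y_2^*/3\}.$$

The subspace $W$ also decides when the upper estimate of [14, Theorem 3.2] is exact.

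**Theorem 3.2** *Assume MSCQ,* (U) *and* (M)*. Then for all $y^*$*

$$\widehat D^*S(\bar x,\bar y)(y^*)\subseteq\{B^Tb\mid 0\in y^*+A^Tb+D^*N_K(0,0)(b)\}.\tag{11}$$

*Equality holds for all $y^*$ if and only if $\operatorname{Im}B\subseteq W$.*

*Proof* Let $N$ be the limiting normal cone to $\mathcal G$ at the origin. Inclusion (11) says that $T^\circ\subseteq\Theta^TN$. Since $T=\Theta^{-1}(\mathcal G)$, it follows from the calculus rule for polyhedral mappings, exactly as in [14, Theorem 3.2]. Equality holds if and only if $\Theta^TN\subseteq T^\circ$, that is, $L\cap\mathcal G\subseteq N^\circ$.

By [6], $N$ is the union of the cones $(E'-E)^\circ\times(E'-E)$ over all faces $E\subseteq E'$ of $K$. All these cones lie in $C_0^\perp$. The choices $E=E'=\operatorname{lin}K$ and $E=E'=K$ give two subspaces whose sum is $C_0^\perp$. Thus $N^\circ=C_0$. Since $\rho$ is a bijection from $\mathcal G$ onto $\mathbb R^m$, the inclusion $L\cap\mathcal G\subseteq C_0$ is equivalent to $\operatorname{Im}B\subseteq W$. □

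*Example 3.2* In [14, Example 3.2], CRCQ and SSOSC hold, and

$$A=\operatorname{diag}(3,1,1),\qquad B=(0,0,-1)^T,\qquad K=\{v\mid v_1=v_3,\ |v_2|\le v_3\}.$$

Here $W=\mathbb R(1,0,-1)$, so $c=1$ and $\operatorname{Im}B\not\subseteq W$. Hence neither the lower nor the upper estimate is exact.

For the lower estimate this is easy to confirm. The linearized solution is $\frac14\max\{d,0\}(1,0,1)$, so

$$\widehat D^*S(\bar x,\bar y)(y^*)=\{x^*\mid 0\le 4x^*\le y_1^*+y_3^*\}.$$

At $y^*=(0,1,0)$ this set is $\{0\}$. On the other hand, $w=-b\in K$ would have to satisfy $\langle Aw-y^*,(1,-1,1)\rangle=4w_3-w_2+1\le0$, which is impossible. So $D(y^*)=\emptyset$.

Finally, consider the MPEC

$$\min\{f(x,y)\mid 0\in F(x,y)+\widehat N_\Gamma(y)\}.\tag{12}$$

**Theorem 3.3** *Assume MSCQ,* (U) *and* (M)*. Then* (R) *is equivalent to the following property. For every $C^1$ function $f$ for which $(\bar x,\bar y)$ is a local solution of (12), there is $b\in-K$ such that*

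$$0=\nabla_xf(\bar x,\bar y)+B^Tb,\qquad 0\in\nabla_yf(\bar x,\bar y)+A^Tb+K^\circ.\tag{13}$$

*Proof* By [18, Theorem 6.11], the vectors $-\nabla f(\bar x,\bar y)$ of such functions $f$ are exactly the elements of $T^\circ$. By (7), the stated property means $T^\circ\subseteq P^\circ$. The opposite inclusion holds by Theorem 3.1(i), so the property is equivalent to (2). Now apply Theorem 3.1(ii). □

For $q(y)=-y$, the GE is a complementarity problem. Then (M) is automatic, (13) is S-stationarity, and (R) is MPEC-LICQ. So, at a strongly regular solution and without further upper-level constraints, *S-stationarity is a necessary optimality condition for all smooth objectives if and only if MPEC-LICQ holds.*

## 4 When uniqueness is not assumed

Without (U), the necessity of (R) persists if $A$ is positive definite merely on the subspace

$$Z=(\operatorname{Im}B+W)^\perp=\{b\in K-K\mid B^Tb=0,\ A^Tb\perp\operatorname{lin}K\}.$$

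Note that (R) means $Z=\{0\}$.

**Theorem 4.1** *Let MSCQ hold at $\bar y$, and let $\bar\lambda\in\Lambda$.*

(i) *If $\bar\lambda\in\Lambda(v)$ for all $v\in K$ and* (R) *holds, then (2) holds.*

(ii) *Suppose that $A$ is regular on $K$, or that $\langle b,Ab\rangle>0$ for all $b\in Z\setminus\{0\}$. Then (2) implies* (R).

*Proof* (i) By (5) and Lemma 2.1(a), $\mathcal M=A+N_K$ and $T\subseteq\Sigma$. By (R), there are linear maps $d_1,v_1,z_1$ such that

$$r=Bd_1(r)+Av_1(r)+z_1(r),\qquad (v_1(r),z_1(r))\in C_0\qquad\text{for all }r.$$

For $(d,v)\in\Sigma$ we then have $r\in B(d+d_1(r))+\mathcal M(v+v_1(r))$. Lemma 2.1(b) gives $(d,v)\in T$. Thus $T=\Sigma$, and (2) follows from Proposition 3.1(ii) and Lemma 2.2(b).

(ii) By Lemma 2.2(b), property (6) holds. If $A$ is regular on $K$, apply Proposition 3.1(iii).

In the other case, let $Q$ be the orthogonal projection onto $Z$, and put $A'=QA+t(I-Q)$. Then

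$$\langle v,A'v\rangle=\langle Qv,AQv\rangle+\langle Qv,A(I-Q)v\rangle+t\|(I-Q)v\|^2,$$

so $A'$ is positive definite for large $t$. Since $QA'=QA$, we have

$$L+C_0=\{(v,z)\mid A'v+z\in Z^\perp\}.$$

This subspace inherits (6) from $L$. Proposition 3.1(iii), applied to $K$, $A'$ and $Z^\perp$, yields $L+C_0=\mathbb R^{2m}$, which is (R). □

Part (i) is a variant of the sufficient conditions in [11] and contains [14, Theorem 4.1]. The hypothesis in part (ii) cannot be dropped.

*Example 4.1* Let $q(y)=-y$ on $\mathbb R^2$, $F(x,y)=(x-y_1,x-y_2)$ and $(\bar x,\bar y)=(0,0)$. Then

$$\operatorname{Gr}S=\{(x,y)\mid x\ge0,\ y\in\{0,x\}^2\}.$$

The convex hull of this cone is $P=\{(x,y)\mid 0\le y_1,y_2\le x\}$. Hence (2) holds, although $c=1$.

In fact, unless $\mathrm P=\mathrm{NP}$, no efficient test can replace (R) in general. The reduction below uses the link between extreme rays and directed cycles, which is familiar from hardness results for flux cones [1].

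**Proposition 4.1** *Let $q(y)=-y$, $F(x,y)=Bx+Ay$ and $(\bar x,\bar y)=(0,0)$. Deciding (2) for given integer matrices $A$ and $B$ is co-NP-hard.*

*Proof* It is NP-complete to decide whether a directed graph contains vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [8]. Add arcs $e=(t_1,s_2)$ and $f=(t_2,s_1)$. The question becomes whether some simple directed cycle contains both $e$ and $f$.

Let $n_f$ be the column of $f$ in the node-arc incidence matrix. Let $N$ be the matrix of the other $m$ columns, and index $\mathbb R^m$ by the corresponding arcs. If the ends of $f$ are not joined by an undirected path avoiding $f$, the answer is trivially negative. Otherwise such a path gives an integer vector $w$ with $n_f=-Nw$. Define $Av=v_ew$, and compute an integer matrix $B$ with $\operatorname{Im}B=\ker N$. This takes polynomial time.

Here $K=\mathbb R^m_+$ and $T=\Sigma$, so (2) is equivalent to (6). Moreover,

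$$L\cap C=\{(v,z)\mid v\ge0,\ z\le0,\ N(-z)+v_en_f=0\}.$$

This cone is the product of the cone of nonnegative circulations $(-z,v_e)$ and the orthant of the variables $v_a$, $a\ne e$. Its extreme rays are given by the simple directed cycles and by the unit vectors of that orthant. Such a ray lies outside $\mathcal G$ exactly when $v_e>0$ and $z_e<0$, that is, when it is a cycle through both $f$ and $e$. Since the cone is pointed, (6) holds if and only if no such cycle exists. □

## 5 Conclusions

Under MSCQ and the uniqueness assumption (U), and in particular under MSCQ and SSOSC, the one-multiplier formula of [14] is valid exactly when (M) and (R) hold. When (M) holds, the subspace $W=A\operatorname{lin}K+K^\perp$ decides the exactness of both known estimates. The lower one is exact if and only if $\operatorname{Im}B+W=\mathbb R^m$, and the upper one if and only if $\operatorname{Im}B\subseteq W$. In either case, and in between, (10) gives the coderivative.

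We have not treated additional constraints on $x$. The proof of Proposition 3.1 also relies on the finiteness of the face lattice of $K$. Whether its analogue holds for the non-polyhedral critical cones of conic programming is left open.
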